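# Sharp Limits on Estimation of the Local Conditional Tail Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local conditional tail average treatment effect (LCTATE) is a parameter of compliers, yet always-takers and never-takers can determine how well it is estimable. We study the linear LCTATE model of Chen and Yen with discrete covariates and a known bound, at least as strong as a second moment bound, on the lower tail of complier outcomes. Uniform root-$n$ estimation is possible if and only if the effect is identified from those cells in which noncompliers have a square-integrable lower tail. For every noncomplier distribution violating this condition, we derive the local asymptotic minimax error at a fixed confidence level, including its constant. One estimator attains the bound without knowing that distribution. We also show that the hypotheses of Chen and Yen's asymptotic normality theorem permit no guarantee better than $o_p(n^{-1/3})$, for any estimator. With Pareto noncompliers, adapting to the number of complier moments replaces $n$ by $n/\log\log n$ in the optimal rate.

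## 1 Introduction

Policy evaluations often concern the individuals with the worst outcomes. The conditional tail average treatment effect addresses this concern by comparing the conditional tail expectations (CTEs) of two potential outcomes. With an endogenous treatment and a binary instrument, it is identified for compliers. Chen and Yen (2021, henceforth CY) estimate this local effect by minimizing a weighted Fissler and Ziegel (2016) loss (FZ loss). Their Theorem 2 asserts root-$n$ asymptotic normality, with a second moment required of compliers and a first moment required of the population.

In this paper, we ask what accuracy any estimator can achieve when moment restrictions are placed mainly on compliers. A complier distribution is recovered as a difference of two observed distributions. The outcomes of noncompliers cancel from this difference, but their sampling noise remains. A few compliers with very low outcomes can thus move the CTE while staying hidden among noncompliers with similar outcomes.

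We determine the cost of this masking when covariates are discrete and the complier tail obeys a known moment bound. Whenever root-$n$ estimation fails, the local minimax error is asymptotically equal to the value of an explicit finite-dimensional convex program. The result requires no shape or regular variation condition on the noncomplier distribution. The bound is attained by transforming the outcomes so that the most extreme ones are progressively discounted, with the transformation chosen from the data.

The bound has a closed form over moment classes. Let $A$ bound the $k$th lower-tail moment of compliers and $B$ the $r$th lower-tail moment contributed by noncompliers, where $0<r<2\le k$. If both types of noncompliers occur in every stratum, the minimax error at quantile level $\tau$ is asymptotic to

$$
\frac{A^{1-2\rho}}{\tau}\left(\frac{z^2B}{nJ}\right)^{\rho},\qquad \rho=\frac{k-1}{2k-r}.\tag{1}
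$$

Here $z$ is a normal critical value and $J$ is the variance of the treatment explained by the instrument within strata. The moments assumed by CY give $\rho=1/3$. We show that this exponent cannot be improved even at a fixed distribution satisfying all hypotheses of their Theorem 2. That theorem therefore needs a further condition on noncompliers. The issue does not affect their application to earnings, which are bounded below. It is relevant for outcomes such as profits or net wealth and, after a change of sign, for upper tails.

The closest previous results concern the regular case. Frölich (2007) and Hong and Nekipelov (2010) derive root-$n$ efficiency bounds for complier parameters. Wei, Tan and He (2024) establish asymptotic normality of a two-step LCTATE estimator. They assume bounded complier outcomes and a conditional complier probability bounded away from zero, which rules out masking. The mixture structure we use appears in Imbens and Rubin (1997) and, with one component known, in Patra and Sen (2016). Slow rates also arise from limited overlap (Khan and Tamer, 2010; Ma and Wang, 2020), or when the target distribution itself has infinite variance (Linton and Xiao, 2013; Hill, 2015). In our setting overlap is strict, the instrument is strong, and a researcher who observed compliance types would obtain the root-$n$ rate.

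Our accuracy criterion is due to Huber (1968). The duality between a hardest testing problem and a bias–variance program comes from Donoho and Liu (1991) and Donoho (1994); see also Armstrong and Kolesár (2018). Juditsky and Nemirovski (2009) extend it beyond Gaussian models up to a constant factor, and van Parys and Zwart (2026) apply convex duality to one-sample estimation of a heavy-tailed mean. We contribute the solution of the complier problem, with its exact constant at each noncomplier distribution and attainment when that distribution is unknown. Our adaptation result uses the method of Lepski (1990), and its iterated logarithm has the same origin as in Spokoiny (1996).

Section 2 sets out the model, the bound and the estimators. Section 3 states the asymptotic results, and Section 4 evaluates the bound in examples. Section 5 concludes. All proofs are in the appendix.

## 2 Methodology

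### 2.1 The LCTATE under two-sided noncompliance

Let $Z$ be a binary instrument, $D=D_Z$ a binary treatment and $Y=Y_D$ the outcome. The type $T$ distinguishes compliers ($T=c$), always-takers and never-takers. Put $W=(D,X^\top)^\top$.

**Assumption 1.**

1. The observations $(Y_i,D_i,Z_i,X_i)$ are i.i.d. The vector $X$ includes a constant and has finite support.
2. $(Y_1,Y_0,D_1,D_0)\perp Z\mid X$, and $D_1\ge D_0$.
3. For every $x$ in the support, $\pi(x):=P(Z=1\mid X=x)\in(0,1)$ and $p(x):=P(T=c\mid X=x)>0$.

This is the framework of Abadie, Angrist and Imbens (2002), with discrete covariates as in CY's application. We call the law of $(X,Z,T)$ the *design*. It is unknown, but is held fixed in each asymptotic statement.

A *cell* is a pair $j=(d,x)$, with regressor $w_j=(d,x^\top)^\top$ and indicator $1_j=1\{W=w_j\}$. Let $F_j$ be the law of $Y_d$ given $X=x$ and $T=c$, and let

$$H_j(\cdot)=P(Y\in\cdot,\ D=d,\ T\ne c\mid X=x).$$

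The observed distribution is determined by

$$
\begin{aligned}
P(Y\in\cdot,\,D=d\mid X=x,\,Z=d)&=p(x)F_j+H_j,\\
P(Y\in\cdot,\,D=d\mid X=x,\,Z=1-d)&=H_j.
\end{aligned}\tag{2}
$$

The design fixes the total mass of each $H_j$, and Assumption 1 places no other restriction on these measures. We write $H=(H_j)$, $F[f]=\int f\,dF$ and $y^-=\max(-y,0)$. For a fixed $\tau\in(0,1)$, let $CTE(F)=\tau^{-1}\int_0^\tau Q_F(s)\,ds$, where $Q_F$ is the quantile function.

**Assumption 2.**

1. There is a vector $\theta$ with $CTE(F_j)=w_j^\top\theta$ for all $j$. Also $|Q_{F_j}(\tau)|\le\bar q$ for a known $\bar q\ge1$.
2. $F_j[\Psi(y^-)]\le1$ for all $j$, where $\Psi:[0,\infty)\to[0,\infty)$ is known and continuous, $\Psi(0)=0$, and $\liminf_{t\to\infty}\Psi(t)/t^2>0$.

The LCTATE $\alpha$ is the first coordinate of $\theta$. Assumption 2.1 is CY's linear CTE model. Assumption 2.2 covers moment bounds, $\Psi(t)=t^k/A$ with $k\ge2$, and sub-Gaussian bounds such as $\Psi(t)=e^{t^2}-1$.

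### 2.2 The accuracy criterion and the bound

Fix $\delta\in(0,1/2)$ and put $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. The *minimax error* $R_n(\mathcal P)$ over a class $\mathcal P$ is the infimum of the numbers $\ell$ for which some estimator $\tilde\alpha$ satisfies

$$P(\tilde\alpha-\alpha>\ell)\le\delta\quad\text{and}\quad P(\tilde\alpha-\alpha<-\ell)\le\delta\qquad\text{for all }P\in\mathcal P.$$

For $j=(d,x)$, define

$$I_j=I(x)=P(X=x)\,\pi(x)\{1-\pi(x)\}\,p(x)^2,\qquad J=\sum_xI(x).$$

Let $e_1$ be the first unit vector. Any solution $\omega$ of $\sum_j\omega_jw_j=e_1$ gives $\alpha=\sum_j\omega_jCTE(F_j)$. Call a solution *basic* if the vectors $w_j$ with $\omega_j\ne0$ are linearly independent. Fix a compact convex set $\mathcal W$ of solutions containing the finitely many basic ones.

For $\omega\in\mathcal W$ and $b=(b_j)\ge0$, consider the transformations

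$$g_j(y)=g(y;\omega_j,b_j)=\operatorname{sgn}(\omega_j)\big(|\omega_j|y^--b_j\Psi(y^-)\big)_+.$$

Our bound is the value of a convex program:

$$
\ell_n(H)=\frac1\tau\inf_{\omega\in\mathcal W,\ b\ge0}\left\{\frac12\sum_jb_j+\frac{z}{\sqrt n}\,\sigma_H(\omega,b)\right\},\qquad
\sigma_H^2(\omega,b)=\sum_j\frac{H_j[g_j^2]}{I_j}.\tag{3}
$$

Replacing $\omega_jy^-$ by $g_j$ creates a complier bias lying in a known interval of length $b_j$, which recentering halves. The second term in (3) measures the noise from noncompliers. Among all functions within $b_j\Psi(y^-)$ of $\omega_jy^-$, the function $g_j$ is the smallest in absolute value at every point. This is why one family of transformations serves every $H$. For $\Psi(t)=t^2/A$, it is the parabola $g(y;1,b)=y^-(1-by^-/A)_+$.

### 2.3 Estimators

Use the first $\lfloor\sqrt n\rfloor$ observations to compute a plug-in estimate $\tilde\Lambda(x)$ of $\Lambda(x)=1/\{P(X=x)I(x)\}$, set to one if undefined. Let $\mathbb P_n$ average over the remaining observations. We continue to write $n$ for their number, which changes (3) by a factor tending to one.

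Let $\hat\pi(x)$ be the sample frequency of $Z=1$ in stratum $x$, and define

$$\hat\Delta_j=\mathbb P_n[1_j\{Z-\hat\pi(x)\}],\qquad \hat F_j[f]=\mathbb P_n[1_j\{Z-\hat\pi(x)\}f(Y)]/\hat\Delta_j.$$

Estimators are set to zero if a denominator vanishes.

Put $u(y,q)=q-\tau^{-1}\{(q-y)_+-y^-\}$, which is bounded for $|q|\le\bar q$. The variational formula of Rockafellar and Uryasev (2002) gives

$$CTE(F_j)=U_j-\tau^{-1}F_j[y^-],\qquad U_j=\max_{|q|\le\bar q}F_j[u(\cdot,q)].\tag{4}$$

Define $\hat U_j$ by substituting $\hat F_j$ for $F_j$.

Next solve (3) subject to $b_j\ge n^{-1/2}$, with $\sigma_H^2$ replaced by $\mathbb P_n[\tilde\Lambda(X)\sum_j1_jg_j(Y)^2]$. Denote the resulting value by $\hat\ell$ and a minimizer by $(\hat\omega,\hat b)$. The minimizer is chosen as a measurable function of $\tilde\Lambda$ and the $(Y_i,W_i)$ alone. With $\hat g_j=g(\cdot;\hat\omega_j,\hat b_j)$, our estimator is

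$$\hat\alpha=\sum_j\left\{\hat\omega_j\hat U_j-\frac1\tau\hat F_j[\hat g_j]-\frac{\operatorname{sgn}(\hat\omega_j)\hat b_j}{2\tau}\right\}.$$

When $\Psi$ is unknown, we use a simpler family. Fix $\omega\in\mathcal W$, put $s_n=(\log\log n)/n$, and define

$$
\check\alpha(M)=\sum_j\omega_j\left\{\hat U_j-\frac1\tau\hat F_j[y^-\wedge M]\right\},\qquad
\kappa(M)=\frac2\tau\sum_j\left|\frac{\omega_j}{\hat\Delta_j}\right|\sqrt{s_n\{1+\mathbb P_n[(Y^-\wedge M)^2]\}}.
$$

On the grid $\{1,2,4,\dots\}\cap[1,n]$, let $\hat M$ be the smallest $M$ such that $|\check\alpha(M)-\check\alpha(M')|\le4\kappa(M')$ for all grid points $M'\ge M$.

## 3 Asymptotic Results

For $\eta\in(0,1)$, let $\mathcal P(H,\eta)$ consist of the models with the given design that satisfy Assumptions 1 and 2 and whose noncomplier measures $H'$ obey $(1-\eta)H_j\le H_j'\le(1+\eta)H_j$. Call a sequence $H^{(n)}$ *tight* if $\sup_{n,j}H_j^{(n)}(y<-t)\to0$ as $t\to\infty$. Every constant sequence is tight.

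**Theorem 1.** *Let $H^{(n)}$ be tight, and suppose that $\ell_n=\ell_n(H^{(n)})$ satisfies $\sqrt n\,\ell_n\to\infty$. Then, for every $\eta\in(0,1)$,*

$$1\le\liminf_n\frac{R_n(\mathcal P(H^{(n)},\eta))}{\ell_n}\le\limsup_n\frac{R_n(\mathcal P(H^{(n)},\eta))}{\ell_n}\le\sqrt{1+\eta}.$$

Letting $\eta\downarrow0$ identifies (3) as the exact local bound. The lower bound holds even when the design is known. Its least favorable models also satisfy CY's linear quantile model at level $\tau$. Their local average treatment effect equals $\tau\alpha$, so $\tau\ell_n$ is an asymptotic lower bound for that parameter too.

The upper bound is a consequence of the next theorem, which also supplies confidence limits.

**Theorem 2.** *Let $P_n$ be models with a common design that satisfy Assumptions 1 and 2 and have tight noncomplier measures $H^{(n)}$. Then*

$$\hat\ell\le\{1+o_p(1)\}\,\ell_n(H^{(n)})+O_p(n^{-1/2}).\tag{5}$$

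*For every $\varepsilon>0$, every sequence $t_n\to\infty$ and either choice of sign,*

$$\limsup_nP_n\left(\pm(\hat\alpha-\alpha)>(1+\varepsilon)\hat\ell+\frac{t_n}{\sqrt n}\right)\le1-\Phi\big((1+\varepsilon/2)z\big)<\delta.\tag{6}$$

*In particular, $\hat\alpha-\alpha=O_p(\ell_n(H^{(n)})+n^{-1/2})$.*

For a fixed $H$, the growth condition in Theorem 1 has a simple form. Call cell $j$ *light* if $H_j[(y^-)^2]<\infty$.

**Corollary 1.** *Fix $H$ and $\eta\in(0,1)$. If $e_1\in\operatorname{span}\{w_j:j\text{ is light}\}$, then $R_n(\mathcal P(H,\eta))=O(n^{-1/2})$. Otherwise, both $\sqrt n\,\ell_n(H)$ and $\sqrt n\,R_n(\mathcal P(H,\eta))$ tend to infinity.*

The criterion does not involve $\Psi$. No bound of the form in Assumption 2.2, however fast $\Psi$ grows, can compensate for its failure.

We now turn to CY's own assumptions, with their linear specification and softplus FZ loss. With discrete covariates, their Assumptions 2.7 and 4.2 amount to $E|Y|<\infty$ and $E[Y^2\mid T=c]<\infty$. Their Assumption 4.5 requires an estimator of the weight $P(T=c\mid Y,W)$ with uniform error $o_p(n^{-1/4})$. Since their Theorem 2 concerns a fixed distribution, we give a lower bound of the same kind.

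**Theorem 3.**

*(a) Let $0<\varepsilon_n\to0$. There are a family of models with $X=1$ and a weight estimator such that CY's Assumptions 1, 2 and 4 hold throughout the family, with the following property. For every sequence of estimators $\tilde\alpha_n$, some fixed member $P$ satisfies*

$$\limsup_nP\big(|\tilde\alpha_n-\alpha|>\varepsilon_nn^{-1/3}\big)\ge\tfrac12.$$

*(b) Under our Assumptions 1 and 2.1, if $E[Y^-]<\infty$ and $E[(Y^-)^2\mid T=c]<\infty$, then $\check\alpha(n^{1/3})-\alpha=o_p(n^{-1/3})$.*

Part (a) applies in particular to the weighted FZ estimator. Its influence function multiplies a score that is linear in $y^-$ in the tail by Abadie's signed weight, which does not vanish on noncompliers. CY's hypotheses therefore do not make their matrix $\boldsymbol\Omega_\tau$ finite. Their Assumption 3.1 imposes compact support and excludes the example, but it serves to verify conditions on a series estimator and is not a hypothesis of their Theorem 2.

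Finally, we consider an unknown $\Psi$. Call $H$ *Pareto of index $r$* if, on the negative half-line, every $H_j$ has density $c_0|y|^{-1-r}1\{y\le-1\}$ for a common $c_0>0$. Let $\mathcal P_k(H)$ be the class of models with the given design and noncomplier measures $H$ that satisfy Assumptions 1 and 2 with $\Psi(t)=t^k$. Put $\rho_k=(k-1)/(2k-r)$.

**Theorem 4.** *Let $H$ be Pareto of index $r\in(0,2)$.*

*(a) Uniformly over $k\ge2$ and $\mathcal P_k(H)$, we have $\check\alpha(n^{1/(2k-r)})-\alpha=O_p(n^{-\rho_k})$ and $\check\alpha(\hat M)-\alpha=O_p(s_n^{\rho_k})$.*

*(b) There is $\varepsilon>0$ such that every sequence of estimators satisfies*

$$\liminf_n\ \sup_{k\in[2,3]}\ \sup_{P\in\mathcal P_k(H)}P\big(|\tilde\alpha_n-\alpha|>\varepsilon s_n^{\rho_k}\big)\ge\tfrac12.$$

The estimator $\check\alpha(\hat M)$ uses neither $k$ nor $r$. By part (b), its iterated logarithm is unavoidable even when $H$ is known.

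## 4 Examples

We first evaluate the minimax error over moment classes.

**Corollary 2.** *Let $\Psi(t)=t^k/A$, where $A>0$ and $0<r<2\le k$. Suppose that the design has both always-takers and never-takers in each stratum. For $B>0$, let $\mathcal P$ contain the models with this design that satisfy Assumptions 1 and 2 and $E[(Y^-)^r1\{T\ne c\}\mid X]\le B$. Then $R_n(\mathcal P)$ is asymptotic to (1), and $\hat\alpha$ attains this error. The same holds if complier quantiles are required to be linear in $W$ at every level.*

For CY's moments, the minimax error is thus asymptotic to $\tau^{-1}\{z^2AB/(nJ)\}^{1/3}$. The last assertion shows that exploiting the whole quantile process, as an integrated quantile estimator does, cannot improve even the constant.

The second example has sub-Gaussian compliers.

**Corollary 3.** *If $\Psi(t)=e^{t^2}-1$ and $H$ is Pareto of index $r\in(0,2)$, then*

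$$\ell_n(H)\sim\frac z\tau\left\{\frac{2c_0}{(2-r)nJ}\right\}^{1/2}\left(\frac{\log n}{2}\right)^{(2-r)/4}.$$

## 5 Conclusion

With discrete covariates and a moment bound on compliers, the tails of noncompliers decide whether the LCTATE is uniformly estimable at the root-$n$ rate. When it is not, the program (3) takes the place of the semiparametric efficiency bound, and its sample version yields an optimal estimator. Our results are asymptotic and keep the design and the quantile level fixed. We have not determined the exact bound with continuous covariates, or the best constant when $\Psi$ is unknown.

## A Appendix

Throughout, $C$ denotes constants that do not depend on $n$ or on the member of the class under consideration. The growth condition on $\Psi$ gives $t^2\le C\{1+\Psi(t)\}$. Since $g_j(y)\ne0$ requires $b_j\Psi(y^-)<|\omega_j|y^-$, we have

$$|g_j|\le Cy^-,\qquad |g_j|\le C(1+1/b_j),\qquad 0\le\operatorname{sgn}(\omega_j)(\omega_jy^--g_j)\le b_j\Psi(y^-).\tag{A.1}$$

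The lower bounds use the step functions

$$\phi_1=\frac6\tau1_{[0,\tau/4)}-\frac2\tau1_{[\tau/4,\tau/2)},\qquad \phi_2=\frac{16}{\tau^2}\big(1_{[\tau/4,\tau/2)}-1_{[0,\tau/4)}\big).$$

They satisfy $\int\phi_1=\int y\phi_2=1$ and $\int y\phi_1=\int\phi_2=0$. For a measure $\nu$ of mass $m$ on $(-\infty,0)$ and a number $a$, define

$$F(\nu,a)=\nu+(1-m\phi_1+a\phi_2)1_{[0,1]}\,dy.$$

For small $m$ and $a$, this is a probability measure with density at least $1/2$ on $[0,1]$. Its $\tau$-quantile is $\tau$, and

$$\tau\,CTE(F(\nu,a))=\tau^2/2+a-\nu[y^-].\tag{A.2}$$

### A.1 Two lemmas

For $a=(a_j)\ge0$, linear programming duality gives

$$N(a):=\min_{\omega\in\mathcal W}\sum_j|\omega_j|a_j=\max\{\lambda_1:|w_j^\top\lambda|\le a_j\text{ for all }j\},\tag{A.3}$$

because the minimum over all solutions $\omega$ is attained at a basic one. The function $N$ is Lipschitz and positively homogeneous.

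Let $\mathcal K$ be the set of collections $h=(h_j)$ of bounded nonnegative measurable functions with bounded support such that

$$H_j[h_j\Psi(y^-)]\le1\ \text{ for all }j,\qquad n\sum_jI_jH_j[h_j^2]\le4z^2.$$

Put $a_j(h)=H_j[h_jy^-]$. On $\mathcal K$ we have $H_j[h_j]\le Cn^{-1/2}$ and $H_j[h_j(y^-)^2]\le C$, so $a_j(h)$ is bounded.

**Lemma A.1.** $\sup_{h\in\mathcal K}N(a(h))=2\tau\ell_n(H)$.

**Proof.** The function $\sum_j|\omega_j|a_j(h)$ is convex and continuous in $\omega$ on a compact convex set, and linear in $h$ on a convex set. Under these conditions, the minimax theorem of Fan (1953) allows the supremum and the minimum to be interchanged.

Fix $\omega$. The finitely many constraints $H_j[h_j\Psi(y^-)]\le1$ hold strictly at $h=0$. Lagrange duality (Luenberger, 1969, Section 8.6) therefore expresses the supremum over $\mathcal K$ as

$$\inf_{b\ge0}\Big\{\sum_jb_j+\sup_h\sum_jH_j\big[h_j\{|\omega_j|y^--b_j\Psi(y^-)\}\big]\Big\},$$

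where the inner supremum omits those constraints. By Cauchy–Schwarz, the inner supremum is at most $2z\sigma_H(\omega,b)/\sqrt n$. This value, finite or not, is approached by taking $h_j$ proportional to $|g_j|1_{[-L,0]}/I_j$ and letting $L\to\infty$. ∎

Let $\mathcal G$ contain the functions $u(\cdot,q)$ for $|q|\le\bar q$, the functions $g_j$ for $\omega\in\mathcal W$ and $b\ge0$, and the functions $y^-\wedge M$ for $M>0$.

**Lemma A.2.** *Consider a sequence of models with a common design that satisfy Assumptions 1 and 2.1 and $F_j[(y^-)^2]\le C$. Then*

$$\hat\Delta_j\to_p\Delta_j:=(2d-1)P(X=x)\pi(x)\{1-\pi(x)\}p(x)\ne0$$

*and $\hat U_j-U_j=O_p(n^{-1/2})$. Moreover, uniformly in $f\in\mathcal G$,*

$$\hat F_j[f]-F_j[f]=\frac{\mathbb P_n[1_j1\{T\ne c\}\{Z-\pi(x)\}f]}{\hat\Delta_j}+O_p(n^{-1/2})\big(1+\mathbb P_n[1_j|f|]\big).\tag{A.4}$$

**Proof.** The limit of $\hat\Delta_j$ follows from (2). Abbreviate $\pi=\pi(x)$ and $\bar f=f-F_j[f]$. Then $\hat\Delta_j(\hat F_j[f]-F_j[f])$ equals the numerator in (A.4) plus

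$$(d-\pi)\,\mathbb P_n[1_j1\{T=c\}\bar f]-F_j[f]\,\mathbb P_n[1_j1\{T\ne c\}(Z-\pi)]-(\hat\pi-\pi)\,\mathbb P_n[1_j\bar f].$$

For a VC-subgraph class, the expected supremum of a centered sample average is at most $Cn^{-1/2}$ times the $L_2$ norm of an envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The class $\mathcal G$ is a finite union of such classes and has envelope $C(1+y^-)$. The first term is centered and involves only compliers, so it is uniformly $O_p(n^{-1/2})$. So is the second, since $|F_j[f]|\le C$. The third has the order stated in (A.4).

For the bounded functions $u(\cdot,q)$, the same inequality applies to the numerator in (A.4). Taking maxima over $q$ gives the claim for $\hat U_j$. ∎

We will repeatedly condition on the $\sigma$-field $\mathcal F$ generated by the preliminary observations and all $(Y_i,W_i,T_i)$. A noncomplier's treatment and outcome do not respond to the instrument. Hence, given $\mathcal F$, the instruments $Z_i$ of noncompliers are independent Bernoulli$(\pi(X_i))$ variables.

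### A.2 Proofs of the theorems

**Proof of Theorem 1.** The noncomplier measures $H'$ of any member of $\mathcal P(H^{(n)},\eta)$ satisfy $\ell_n(H')\le\sqrt{1+\eta}\,\ell_n$. Apply Theorem 2, proved below, to an arbitrary sequence of members, with $t_n=(\sqrt n\ell_n)^{1/2}$. This gives the upper bound. We prove the lower bound in three steps.

*Step 1: choosing the hidden tails.* Fix $\varepsilon\in(0,1/4)$ and put $L_n=\sqrt n\ell_n$. By Lemma A.1, some $h\in\mathcal K$ has $N(a(h))\ge2\tau(1-\varepsilon)\ell_n$. Observe that

$$H_j[h_jy^-1\{y^-<L_n^{1/2}\}]\le CL_n^{1/2}n^{-1/2}=o(\ell_n).$$

Also, by Cauchy–Schwarz,

$$H_j[h_jy^-1\{h_j>L_n^{-1/2}\}]\le\big(L_n^{1/2}H_j[h_j^2]\big)^{1/2}\big(H_j[h_j(y^-)^2]\big)^{1/2}=o(\ell_n).$$

Replace $h_j$ by $(1-\varepsilon)h_j1\{y^-\ge L_n^{1/2},\,h_j\le L_n^{-1/2}\}$. For large $n$, (A.3) then gives a vector $\lambda$ with $\lambda_1\ge2\tau(1-3\varepsilon)\ell_n$ and $|w_j^\top\lambda|\le a_j(h)$. Multiply each $h_j$ by a number in $[0,1]$ so that $a_j:=a_j(h)=|w_j^\top\lambda|$.

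Put $m_j=H_j[h_j]$. We have $m_j^2\le H_j[h_j^2]\,H_j(y^-\ge L_n^{1/2})$ and $a_j\le Cm_j^{1/2}$. By tightness,

$$\sup h_j\to0,\quad m_j=o(n^{-1/2}),\quad a_j\to0,\quad n\sum_jI_jH_j[h_j^2]\le4z^2(1-\varepsilon)^2.\tag{A.5}$$

*Step 2: two models.* Let $P^0$ have complier laws $F(0,a_j/2)$ and noncomplier measures $H_j$. For $s=\pm1$, obtain $P^s$ by changing only the cells with $s\,w_j^\top\lambda<0$. In those cells, use

$$F_j=F(h_jH_j,\,a_j/2),\qquad H_j'=\{1-\pi_jp(x)(h_j-\bar h_j)\}H_j,$$

where $\pi_j=P(Z=d\mid X=x)$ and $\bar h_j=m_j/H_j(\mathbb R)$. These cells have $a_j>0$, so $H_j(\mathbb R)>0$.

The masses of the noncomplier measures are preserved, and $F_j[\Psi(y^-)]\le1$. By (A.2), in every cell under $P^s$,

$$CTE(F_j)=\tau/2+s\,w_j^\top\lambda/(2\tau).$$

This is linear in $w_j$, because $X$ includes a constant. Thus, for large $n$, both models belong to $\mathcal P(H^{(n)},\eta)$, and their effects are $\pm\lambda_1/(2\tau)$.

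*Step 3: testing.* Write the likelihood ratio of one observation as $dP^s/dP^0=1+S^s$. It equals one on unchanged cells. On a changed cell, (2) gives, uniformly,

$$S^s=p(x)\big(1\{Z=d\}-\pi_j\big)h_j(Y)+O(m_j).$$

The square of the leading term integrates to $I_jH_j[h_j^2]$ over that cell under $P^0$. No cell is changed in both models. Writing $dP^{+1}/dP^{-1}=1+S$, we deduce from (A.5) that, under $P^{-1}$,

$$E[S]=0,\qquad\sup|S|\to0,\qquad\limsup_n nE[S^2]\le4z^2(1-\varepsilon)^2.$$

Take any subsequence along which $nE[S^2]\to\sigma_*^2$. A Taylor expansion and the Lindeberg theorem show that $\sum_i\log(1+S_i)$ converges in distribution to a normal variable with mean $-\sigma_*^2/2$ and variance $\sigma_*^2$. The sum of the error probabilities of any test is at least

$$E\Big[\min\Big\{1,\prod_i(1+S_i)\Big\}\Big]\to2\Phi(-\sigma_*/2)\ge2\Phi(-(1-\varepsilon)z)>2\delta.$$

If an estimator met our criterion with $\ell<\lambda_1/(2\tau)$, its sign would give a test with both error probabilities at most $\delta$. Hence $R_n\ge(1-3\varepsilon)\ell_n$ for large $n$. Let $\varepsilon\downarrow0$. ∎

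**Proof of Theorem 2.** For (5), choose a deterministic $(\omega,b)$ within $n^{-1/2}$ of the infimum in (3), and add $n^{-1/2}$ to every $b_j$. This does not increase $\sigma_H$.

Let $G=\sum_j1_jg_j(Y)$ and $\mu=E[\Lambda(X)G^2]$. Noncompliers contribute exactly $\sigma_H^2$ to $\mu$, and compliers contribute at most $C$. By (A.1), $|G|\le C\sqrt n$, so the variance of $\mathbb P_n[\Lambda G^2]$ is at most $C\mu$. Therefore

$$\mathbb P_n[\Lambda G^2]^{1/2}=\mu^{1/2}+O_p(1)\le\sigma_H+O_p(1).$$

Since $\tilde\Lambda/\Lambda\to_p1$, evaluating the sample program at $(\omega,b)$ proves (5).

For (6), put $\hat G=\sum_j1_j\hat g_j(Y)$ and $V^2=\mathbb P_n[\Lambda\hat G^2]$. Then

$$\tau\hat\ell=\tfrac12\sum_j\hat b_j+\{1+o_p(1)\}zV/\sqrt n.$$

By (4), (A.1) and Lemma A.2,

$$\tau(\hat\alpha-\alpha)=\beta-\sum_j(\hat F_j-F_j)[\hat g_j]+O_p(n^{-1/2}),\qquad|\beta|\le\tfrac12\sum_j\hat b_j.$$

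To control the remainder in (A.4), use (A.1), Cauchy–Schwarz and tightness:

$$\mathbb P_n|\hat G|\le C\sqrt{t_n}+CV\,\mathbb P_n(Y^->\sqrt{t_n})^{1/2}=C\sqrt{t_n}+o_p(1)V.$$

Let $\xi_j=\sqrt n\,\mathbb P_n[1_j1\{T\ne c\}\{Z-\pi(X)\}\hat G]$ and $\xi=\sum_j\xi_j/\Delta_j$. The values $\hat G_i$ are $\mathcal F$-measurable. Thus each $\xi_j$ has conditional mean zero and conditional variance at most $CV^2$. Replacing $\hat\Delta_j$ by $\Delta_j$ then costs $o_p(1)V$, and

$$\sqrt n\,\tau(\hat\alpha-\alpha)=\sqrt n\,\beta-\xi+o_p(1)V+O_p(\sqrt{t_n}).$$

Outside an event of vanishing probability, the event in (6) consequently implies

$$\mp\xi>(1+\varepsilon/2)zV+\tau t_n/2.\tag{A.6}$$

Given $\mathcal F$, the variable $\xi$ is a sum of independent centered terms, each bounded by $C$ because $|\hat G|\le C\sqrt n$. Its conditional variance $\varsigma^2$ is at most $V^2$, since $\pi(x)\{1-\pi(x)\}/\Delta_j^2=\Lambda(x)$.

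If $\varsigma^2\ge t_n$, the Berry–Esseen inequality bounds the conditional probability of (A.6) by $1-\Phi((1+\varepsilon/2)z)+C/\sqrt{t_n}$. If $\varsigma^2<t_n$, Chebyshev's inequality bounds it by $C/t_n$. This proves (6). The last assertion follows from (5) and (6), since $\varepsilon$ may be arbitrarily large and $t_n$ may diverge arbitrarily slowly. ∎

**Proof of Theorem 3.** (a) *Construction.* Take $\pi=1/2$, with complier share $1/2$ and the other two shares $1/4$. Let all untreated outcomes be uniform on $[0,1]$.

Choose integers $n_l\ge2^{10l}$, $l\ge1$, such that $\varepsilon_{n_l}<4^{-l}/2$. Put $M_l=n_l^{1/3}$, and arrange that $M_1$ is large and $M_{l+1}\ge M_l+2$. Let $\nu_l$ be the uniform law on the block $[-M_l-\frac12,-M_l+\frac12]$, and set

$$\mu_l=2^{-l}/M_l,\qquad m_l=4^{-l}/M_l^2.$$

The law of always-takers is $\sum_l\mu_l\nu_l$ plus the remaining mass spread uniformly on $[0,1]$. For $\zeta\in\{0,1\}^{\mathbb N}$, the model $P_\zeta$ gives treated compliers the law $F(\sum_l\zeta_lm_l\nu_l,0)$. By (A.2),

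$$\alpha_\zeta=-\tau^{-1}\sum_l\zeta_l4^{-l}/M_l.$$

*CY's assumptions.* Their identification conditions hold by construction. The regression is saturated, so both linear models and the rank condition hold, with coefficients interior to a fixed compact set. Complier laws are absolutely continuous, with density one near their $\tau$-quantile. For the softplus function $G_2$, the Hessian is block diagonal, with positive definite blocks

$$\tau^{-1}E[G_2'(W^\top\theta)WW^\top\mid T=c]\quad\text{and}\quad E[G_2''(W^\top\theta)WW^\top\mid T=c].$$

The loss and its local Lipschitz coefficients are bounded by $C(1+|Y|)$. Their moment conditions hold because $\sum_l\mu_lM_l$ and $\sum_lm_lM_l^2$ are finite. Using the known $\pi$ satisfies their Assumption 4.1 with influence function zero.

It remains to verify their Assumptions 2.8 and 4.5. The weight is affine in $v_0=P(Z=1\mid Y,D)$ with slope $\pm2$. The function $v_0$ is constant on $\{D=0\}$. For $D=1$, it is constant on each block and on each of $[0,\tau/4)$, $[\tau/4,\tau/2)$ and $[\tau/2,1]$.

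On each of these bins, estimate $v_0$ by the frequency of $Z=1$, except that we use $1/2$ on empty bins and on blocks with $n_l>n^{4/5}$. On the latter blocks, the error is at most $m_l/\mu_l\le n^{-4/15}=o(n^{-1/4})$. On any other bin, the mean squared error is at most $C/n$ divided by the probability of the bin. The sum of these mean squared errors is at most

$$\frac Cn\Big(1+\sum_{l:\,n_l\le n^{4/5}}2^lM_l\Big)\le Cn^{2/25+4/15-1}=o(n^{-1/2}).$$

The uniform error is therefore $o_p(n^{-1/4})$.

*Lower bound.* Changing $\zeta_l$ from zero to one produces a one-observation $\chi^2$ divergence of at most $Cm_l^2/\mu_l=C8^{-l}/n_l$. The total variation distance at sample size $n_l$ thus tends to zero, uniformly in the other coordinates. The effect changes by more than $2\varepsilon_{n_l}n_l^{-1/3}$. If the coordinates of $\zeta$ are independent fair coin flips, it follows that

$$E_\zeta\Big[P_\zeta\big(|\tilde\alpha_{n_l}-\alpha_\zeta|>\varepsilon_{n_l}n_l^{-1/3}\big)\Big]\ge\tfrac12-o(1).$$

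By the reverse Fatou lemma, the limit superior of the inner probability is at least $1/2$ for some $\zeta$.

(b) Put $\beta(M)=\tau^{-1}\sum_j|\omega_j|F_j[(y^--M)_+]$. For deterministic $M$, Lemma A.2 and Chebyshev's inequality give

$$|\check\alpha(M)-\alpha|\le\beta(M)+O_p(n^{-1/2})\{1+E[(Y^-\wedge M)^2]\}^{1/2}.\tag{A.7}$$

By dominated convergence, $\beta(M)=o(1/M)$ and $E[(Y^-\wedge M)^2]=o(M)$. Take $M=n^{1/3}$. ∎

**Proof of Theorem 4.** (a) Uniformly over $k\ge2$, $\mathcal P_k(H)$ and $M\ge1$, we have

$$F_j[(y^-)^2]\le1,\qquad\beta(M)\le CM^{1-k},\qquad E[(Y^-\wedge M)^2]\le CM^{2-r}.$$

The first claim follows from (A.7).

For the second, take $f=y^-\wedge M$. Given $\mathcal F$, Hoeffding's inequality shows that the numerator in (A.4) exceeds $\{s_n\mathbb P_n[f^2]\}^{1/2}$ in absolute value with probability at most $2/(\log n)^2$. There are $O(\log n)$ grid points, and the remainders are $o_p(1)\kappa(M)$ uniformly in $M$. Hence, with probability tending to one,

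$$|\check\alpha(M)-\alpha|\le\beta(M)+\kappa(M)\quad\text{at every grid point}.$$

On this event, let $M^*$ be the smallest grid point with $\beta(M^*)\le\kappa(M^*)$. It exists for large $n$, since $\beta\le C/n$ at the largest grid point. As $\beta$ is nonincreasing and $\kappa$ is nondecreasing, $|\check\alpha(M)-\alpha|\le2\kappa(M)$ for $M\ge M^*$. Thus $\hat M\le M^*$ and $|\check\alpha(\hat M)-\alpha|\le6\kappa(M^*)$.

For a grid point $M<M^*$, we have $\kappa(M^*)\le2\kappa(M^*/2)\le2\beta(M^*/2)\le2\beta(M)$. The error is therefore at most $12\min_M\{\beta(M)+\kappa(M)\}$. Evaluate this at a grid point between $s_n^{-1/(2k-r)}$ and twice that number.

(b) Let $P_0$ have uniform complier laws on $[0,1]$, so that $\alpha=0$ and $P_0\in\mathcal P_3(H)$. Consider the numbers $M_l=2^l$ between $s_n^{-1/(6-r)}$ and $s_n^{-1/(4-r)}$. There are $L\asymp\log n$ of them. Define $k_l\in[2,3]$ by $M_l^{2k_l-r}=1/s_n$, and put $m_l=3\varepsilon M_l^{-k_l}$.

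Let $\nu_l$ be the Pareto law conditioned on $[-2M_l,-M_l)$. Obtain $P_l$ from $P_0$ by giving all treated compliers the law $F(m_l\nu_l,0)$. For $\varepsilon\le1/24$, we have $P_l\in\mathcal P_{k_l}(H)$, and its effect is at most $-3\varepsilon s_n^{\rho_{k_l}}$.

Write $dP_l/dP_0=1+S_l$. The blocks are disjoint, the $l$th has noncomplier mass of order $M_l^{-r}$, and $S_l=O(m_l)$ on $[0,1]$. Therefore, uniformly in $l\ne l'$,

$$E_0[S_l^2]\le Cm_l^2M_l^r\le C\varepsilon^2s_n,\qquad|E_0[S_lS_{l'}]|\le Cm_lm_{l'}=o(1/n).$$

The $\chi^2$ divergence of $L^{-1}\sum_lP_l^{\otimes n}$ from $P_0^{\otimes n}$ is

$$L^{-2}\sum_{l,l'}\big(1+E_0[S_lS_{l'}]\big)^n-1\le L^{-1}(\log n)^{C\varepsilon^2}+o(1),$$

which tends to zero for small $\varepsilon$.

Since $\rho_k$ increases with $k$, the event $|\tilde\alpha_n|\le\varepsilon s_n^{\rho_3}$ forces an error above $\varepsilon s_n^{\rho_{k_l}}$ under every $P_l$. Its complement forces an error above $\varepsilon s_n^{\rho_3}$ under $P_0$. One of these failures has probability at least $1/2-o(1)$. ∎

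### A.3 Proofs of the corollaries

**Proof of Corollary 1.** If the span condition holds, some basic solution is supported on light cells. Taking $b=0$ gives $\ell_n(H)=O(n^{-1/2})$. Theorem 2 applies along every sequence in $\mathcal P(H,\eta)$ and proves the first claim.

The sequence $\sqrt n\,\ell_n(H)$ is nondecreasing. If it is bounded, near-minimizers of (3) have $b\to0$ and bounded $\sigma_H$. Along a subsequence, $\omega\to\omega^*\in\mathcal W$. Fatou's lemma gives $H_j[(\omega_j^*y^-)^2]<\infty$ for all $j$, so $\omega^*$ is supported on light cells. Hence, if the span condition fails, $\sqrt n\,\ell_n(H)\to\infty$ and Theorem 1 applies. ∎

The remaining proofs use the weights $\omega^\circ_{(d,x)}=(2d-1)I(x)/J$. They belong to $\mathcal W$, being a convex combination of within-stratum contrasts.

**Proof of Corollary 2.** Define $M$ by $M^{2k-r}=nJA^2/(z^2B)$, so that (1) equals $AM^{1-k}/\tau$. Since $\rho r+(1-2\rho)k=1$, the weighted arithmetic–geometric mean inequality gives

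$$t\le2\rho M^{1-r/2}t^{r/2}+(1-2\rho)M^{1-k}t^k\qquad(t\ge0).$$

Take $\omega=\omega^\circ$ and $b_j=|\omega_j|(1-2\rho)AM^{1-k}$. Then $|g_j|\le2\rho|\omega_j|M^{1-r/2}(y^-)^{r/2}$. For every $H$ in the class,

$$\tau\ell_n(H)\le(1-2\rho)AM^{1-k}+2\rho zM^{1-r/2}\sqrt{B/(nJ)}=AM^{1-k}.$$

The class is tight and $\rho<1/2$, so Theorem 2 gives the upper bound.

For the lower bound, replace $B$ by $B'=B/(1+\eta)$ in the definition of $M$. For large $n$, let every $H_j^{(n)}$ have mass $B'/(2M^r)$ at $-M$ and its remaining mass on $[0,1]$. Then $\mathcal P(H^{(n)},\eta)\subset\mathcal P$.

The functions $h_j=(2AM^{r-k}/B')1\{y=-M\}$ meet both constraints of $\mathcal K$ with equality, and $a_j(h)=AM^{1-k}$. Choose $\lambda$ so that $w_j^\top\lambda=(2d-1)AM^{1-k}$. Lemma A.1 gives $\tau\ell_n(H^{(n)})\ge AM^{1-k}$, and the preceding bound, applied with $B'$, gives equality. Apply Theorem 1 and let $\eta\downarrow0$.

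For large $n$, Step 1 in the proof of Theorem 1 merely multiplies this $h$ and $\lambda$ by $1-\varepsilon$. The resulting complier laws depend only on $d$. Their quantiles are therefore linear in $W$ at every level. ∎

**Proof of Corollary 3.** The $H_j$ share a restriction $H_*$ to the negative half-line. We first show that

$$\tau\ell_n(H)=\inf_{b\ge0}\Big\{b+z\sqrt{2H_*[g(\cdot;1,b)^2]/(nJ)}\Big\},\tag{A.8}$$

where $b$ is now a scalar. Taking $\omega=\omega^\circ$ and $b_j=|\omega_j|b$ gives one inequality.

For the other, every $\omega\in\mathcal W$ sums to $1$ over treated cells and to $-1$ over untreated cells. With $b=\frac12\sum_jb_j$, it follows that $\sum_j|g_j|\ge2g(\cdot;1,b)$. Combine this with $(\sum_j|g_j|)^2\le2J\sum_jg_j^2/I_j$.

The choice $b=0$ gives an infinite value. The function $t/\Psi(t)$ decreases from infinity to zero, so we may write $b=M/\Psi(M)$. Substituting $t=Ms$ and applying dominated convergence gives, as $M\to\infty$,

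$$H_*[g^2]=c_0M^{2-r}\int_{1/M}^1s^{1-r}\Big(1-\frac{\Psi(Ms)}{s\Psi(M)}\Big)^2ds\sim\frac{c_0M^{2-r}}{2-r}.$$

The choice $b=n^{-1/2}$ has $M^2\sim\frac12\log n$ and gives the stated value as an asymptotic upper bound. For any fixed $\varepsilon\in(0,1/2)$, if $M^2\le(\frac12-\varepsilon)\log n$, then $b\ge n^{-1/2+\varepsilon}$ for large $n$, which is of larger order. For larger $M$, the second term in (A.8) gives the matching lower bound as $\varepsilon\downarrow0$. ∎
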